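# The Least L-Eigenvalue as a Function of the Exponent: a Dehn Invariant and the Recovery of Generic Symmetric Tensors

Claude

*Autonomous unpublished manuscript*

Let $\mu_k$ be the minimum of a form over the $\ell^k$-unit vectors of a closed semialgebraic cone. We ask how much of the problem can be recovered from the function $k\mapsto\mu_k$. Every nonvanishing analytic branch of L-eigenvalues determines an invariant of Dehn type. If the functions $|x_i(k)|^k$ on the support of the eigenvector are linearly independent over $\mathbb Q$, the eigenvalue determines the eigenvector up to a signed permutation. When the cone is the whole space, a generic symmetric tensor is determined up to a signed permutation, among all symmetric tensors of its order and dimension, by finitely many values $\mu_k$. For symmetric matrices with nonzero diagonal entries, we characterize when a branch of solutions determines the matrix.

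*Keywords:* Homogeneous optimization, optimal value function, L-eigenvalues, inverse problem, Ax–Schanuel theorem, entropy.

*2020 Mathematics Subject Classification:* 90C26, 90C31, 15A29, 15A69, 12H05.

## 1. Introduction

The subject of this paper is the family of problems

$$\mu_k=\mu_k(\mathcal A,C):=\min\big\{\mathcal Ax^m:\ \|x\|_k^m=1,\ x\in C\big\},\tag{1}$$

where $\mathcal A$ is a real symmetric tensor of order $m\ge2$ and dimension $n$, and $C\ne\{0\}$ is a closed cone. Flores-Bazán and Carrillo-Galvez [8, Section 5] study (1) for a fixed integer $k$ and identify $\mu_k$ with the least L(agrange)-eigenvalue. Their formulation places the Z-eigenvalues ($k=2$) and the H-eigenvalues ($k=m$ even) of [12, 15] in one family. We let $k$ run through $]1,+\infty[$ and ask:

*Do the optimal values $\mu_k$ determine the problem?*

Signed permutations preserve every $\ell^k$-norm. We call two tensors *equivalent* if they differ by such a change of variables, so equivalence is the most one can expect when $C=\mathbb R^n$. Some hypothesis is needed, since each $\mu_k$ is the value of the form at a single unknown point.

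Our two general results concern semialgebraic cones, convex or not. Suppose that $\mu_k\neq0$ and that a solution $x(k)$ depends analytically on $k$. The logarithmic derivative of $\mu_k$ then gives the entropy of the probability vector $p=(|x_i|^k)$. Theorem 3.3 shows that $\mu_k$ also determines the formal sum $\sum p_i\otimes\log p_i$. If the nonzero functions $p_i$ are linearly independent over $\mathbb Q$, Theorem 4.2 recovers $x(k)$ up to a signed permutation. The competing problem may have any order, dimension and semialgebraic cone. Both results hold for every nonvanishing analytic branch of L-eigenvalues. We apply them to three models.

**Model 1: Symmetric matrices**

Let $m=2$ and $C=\mathbb R^n$, and let $A$ have nonzero diagonal entries. Suppose that its least eigenvalue is simple and nonzero, and that the entries of the eigenvector have distinct nonzero moduli. Then the values $\mu_k$ for $k$ near $2$ determine $A$ up to equivalence (Corollary 5.3). By contrast, the whole ordinary spectrum determines only the orthogonal class of $A$. Corollary 5.4 gives a necessary and sufficient condition along a branch of solutions.

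**Model 2: Generic symmetric tensors**

Let $C=\mathbb R^n$ and $D:=\binom{m+n-1}{m}$. Let $\mathcal A$ lie outside a closed null set, and let $\mathcal B$ be any inequivalent symmetric tensor of the same order and dimension. Then $\mathcal A$ and $\mathcal B$ share an L-eigenvalue for at most $N_0(m,n)$ exponents. Almost every choice of $D+1$ exponents identifies $\mathcal A$, whereas $D-1$ fixed exponents almost never do (Theorem 5.6).

**Model 3: Unknown constraints**

Suppose that the $p_i$ are linearly independent over $\mathbb Q$ and that their ratios are multiplicatively independent. Then $\mu_k$ also determines the algebraic piece of $C$ on which the solutions move, together with the objective function on that piece. Corollary 4.3 gives the precise statement.

The extreme values of a form on the $\ell^k$-sphere were studied as functions of $k$ by Nikiforov [13], for hypergraphs. Earlier inverse problems for tensors use the whole complex spectrum at $k=m$, see [10, 19]. In [10] it is proved that only finitely many symmetric tensors share a characteristic polynomial when $n=2$, $m\ge3$, or $n=m=3$, and this is conjectured for all $m\geq3$. We have not found the inverse problem with a varying exponent in the literature.

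Our main tool is Ax's method [1], in the language of differential forms used in [11, 16]. It was applied to transcendental powers in [2]. Sums $\sum p_i\otimes\log p_i$ are related to Cathelineau's infinitesimal dilogarithm [4]. The passage from a differential identity to a Dehn invariant has a precedent in the work of Gaifullin and Ignashchenko on flexible polyhedra [9]. O-minimality was used to prove finiteness of nonlinear and cone-constrained spectra in [5, 14], and the count of exponents in Theorem 5.6(b) follows an idea of Sontag [17].

Section 2 collects the tools. Section 3 constructs the invariant, Section 4 recovers eigenvectors and constraints, and Section 5 recovers tensors.

## 2. Notation, basic definitions and preliminaries

We write $\mathbb S^{m,n}$ for the $D$-dimensional space of real symmetric tensors of order $m$ and dimension $n$. We set $f(x):=\mathcal Ax^m$, so that $\nabla f(x)=m\mathcal Ax^{m-1}$. The tensor of the form $\xi\mapsto\mathcal B(P\xi)^m$ is denoted by $\mathcal B\circ P$, and $\sim$ denotes equivalence. Logarithms and exponentials of vectors are taken componentwise. For $I\subseteq\{1,\dots,n\}$, we regard $\mathbb R^I$ as a coordinate subspace. The entropy of a probability vector is $H(\pi):=-\sum\pi_i\log\pi_i$.

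Let $T(C;x)$ be the contingent cone and $[T(C;x)]^*$ its non-negative polar. Put $\varphi_k(x)_i:=\operatorname{sgn}(x_i)|x_i|^{k-1}$. Following [8], $(\lambda,x)$ is a normalized *L-eigenpair* at the exponent $k>1$ if

$$x\in C,\qquad\|x\|_k=1,\qquad\mathcal Ax^{m-1}-\lambda\varphi_k(x)\in[T(C;x)]^*.\tag{2}$$

Since $\pm x\in T(C;x)$, this implies $\lambda=f(x)$. A solution of (1) minimizes $f/\|\cdot\|_k^m$ on $C\setminus\{0\}$, so it satisfies (2) with $\lambda=\mu_k$.

**Assumption (S):** All constraint cones are closed, semialgebraic and different from $\{0\}$.

This assumption is in force throughout.

**Definition 2.1.** A *branch* of $(\mathcal A,C)$ on an open interval $J\subseteq\,]1,+\infty[$ is an analytic map $k\mapsto(\lambda(k),x(k))$ satisfying (2), such that $\lambda$ has no zeros and each $x_i$ either has no zeros or vanishes identically. Its *support* is $I:=\{i:x_i\not\equiv0\}$. For $i\in I$ we set
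$$s_i:=\log|x_i|,\qquad p_i:=|x_i|^k=e^{ks_i},$$
and call the functions $p_i$ the *weights*. They add up to $1$.

"Definable" means definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. We use the following facts [6, 7, 18].

- An infinite definable subset of $\mathbb R$ contains an interval. The finite members of a definable family have bounded cardinality.
- A definable family of nonempty sets has a definable selection. A definable map on an interval is analytic on a subinterval.
- Dimension satisfies the usual fibre formula and does not increase under definable maps or closure. A definable subset of $\mathbb R^D$ is null if and only if its dimension is less than $D$.

Conditions (1) and (2) are definable jointly in $k,\mathcal A,\lambda,x$. Selecting eigenpairs and shrinking the interval therefore gives the next lemma.

**Lemma 2.2.** *Suppose that $(\mathcal A,C)$ and $(\mathcal B,C')$ have a common nonzero L-eigenvalue for infinitely many $k$ in an interval $J_0$. Then they have branches $(\lambda,x)$ and $(\lambda,y)$ on an open subinterval of $J_0$. If their optimal values agree and are nonzero for infinitely many $k\in J_0$, one can take $\lambda(k)=\mu_k$.*

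Let $\mathcal O$ be the ring of real analytic functions on $J$, and $\mathcal M$ its field of fractions. The letter $k$ also denotes the identity function of $J$. Transcendence degrees are taken over $\mathbb R$. Recall that a semialgebraic set has the same dimension as its Zariski closure [3, Section 2.8], and that *Nash* means analytic and semialgebraic.

**Lemma 2.3.** *Let $\gamma$ be an analytic map from $J$ into a connected Nash submanifold $W$ of a Euclidean space, with $\operatorname{trdeg}\mathbb R(\gamma)\ge\dim W$. Then every Nash function on $W$ that vanishes on $\gamma(J)$ is identically zero.*

**Proof.** The Zariski closure of $\gamma(J)$ has dimension $\operatorname{trdeg}\mathbb R(\gamma)$. The zero set of the function is semialgebraic and contains $\gamma(J)$, so it has interior points in $W$. The conclusion follows by analytic continuation. □

Let $\Omega:=\Omega_{\mathcal M/\mathbb R}$ be the space of Kähler differentials. These are algebraic objects: $du$ and $u'\,dk$ are in general different. The differentials of the elements of a subfield $F\supseteq\mathbb R$ span an $\mathcal M$-space of dimension at most $\operatorname{trdeg}F$.

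**Lemma 2.4.** ([16, Proposition 4]) *Let $F\subseteq K$ be fields of characteristic zero, let $c_1,\dots,c_h\in F$ be linearly independent over $\mathbb Q$, and let $w_1,\dots,w_h\in K\setminus\{0\}$ and $v\in K$. If $\sum c_i\,dw_i/w_i+dv=0$ in $\Omega_{K/F}$, then every $w_i$ is algebraic over $F$.*

Set $V:=\mathcal M\otimes_{\mathbb Q}(\mathcal O/\mathbb R)$, and define $\mathcal M$-linear maps $\delta,\eta:V\to\Omega$ by
$$\delta(a\otimes u):=a\,du,\qquad\eta(a\otimes u):=a\,e^{-u}d(e^u).$$
The following statement is the core of Ax's theorem [1]. We recall his argument.

**Lemma 2.5.** *If $\zeta\in V$ and $\delta\zeta-\eta\zeta\in\mathcal M\,dk$, then $\zeta=0$.*

**Proof.** Write $\zeta=\sum a_i\otimes u_i$, with the $u_i$ linearly independent over $\mathbb Q$ modulo $\mathbb R$. Put $\omega_i:=du_i-e^{-u_i}d(e^{u_i})$. The linear map $\iota:\Omega\to\mathcal M$, $\iota(a\,db):=ab'$, annihilates each $\omega_i$ and sends $dk$ to $1$. Hence $\sum a_i\omega_i=0$, and it suffices to prove that the $\omega_i$ are linearly independent over $\mathcal M$.

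Otherwise, take a shortest nontrivial relation $\sum b_i\omega_i=0$, with one coefficient equal to $1$. The Lie derivative $L(a\,db):=a'\,db+a\,d(b')$ is well defined on $\Omega$ and satisfies $L(dw/w)=d(w'/w)$. Thus $L\omega_i=0$, and so $\sum b_i'\omega_i=0$. By minimality, all the $b_i$ are real constants.

Write $b_i=\sum_ln_{il}c_l$, with integers $n_{il}$ and real numbers $c_l$ linearly independent over $\mathbb Q$. For $v_l:=\sum_in_{il}u_i$ we obtain
$$\sum_lc_l\,e^{-v_l}d(e^{v_l})=d\Big(\sum_lc_lv_l\Big).$$
By Lemma 2.4, each $e^{v_l}$ is algebraic over $\mathbb R$, hence constant. Therefore all the $n_{il}$ vanish, a contradiction. □

## 3. Formulation of the problem: an invariant of Dehn type

Let $(\lambda,x)$ be a branch of $(\mathcal A,C)$, with support $I$ and weights $p$. Let $(\nu,y)$ be a branch of $(\mathcal B,C')$ on the same interval, where $\mathcal B\in\mathbb S^{m',n'}$, with support $I'$ and weights $q$. We say that the branches *match* if
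$$|\lambda|^{1/m}=|\nu|^{1/m'}\quad\text{on }J.$$
Our problem is to compare matching branches. We begin by writing the first-order condition as an identity in $\Omega$.

**Lemma 3.1.** *Every branch satisfies*
$$\frac{d\lambda}{m\lambda}=\sum_{i\in I}p_i\frac{dx_i}{x_i}\quad\text{in }\Omega.\tag{3}$$
*Consequently, $\lambda'/(m\lambda)=H(p)/k^2$.*

**Proof.** Let $X\subseteq\mathbb R^I\times\mathbb R^I$ be the Zariski closure of the curve $(x(k),p(k))$. It is irreducible, with function field $\mathbb R(x,p)$. Let $X_0$ consist of those $(\xi,\pi)\in X$ for which $\xi\in C$, $\xi_i\ne0$ for $i\in I$, and
$$\nabla f(\xi)-mf(\xi)\,(\pi_i/\xi_i)_{i\in I}\in[T(C;\xi)]^*.$$
This set is semialgebraic by the Tarski–Seidenberg theorem, and it contains the curve by (2). Hence $\dim X_0=\dim X$, and $X_0$ contains a nonempty open subset $U$ of the nonsingular part of $X$.

Along a smooth arc in $U$ one has $\pm\dot\xi\in T(C;\xi)$. The rational one-form $df-mf\sum\pi_i\,d\xi_i/\xi_i$ therefore vanishes on $U$. Since $U$ is Zariski dense in $X$, this form is zero in $\Omega_{\mathbb R(x,p)/\mathbb R}$. This gives (3).

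Applying $\iota$ yields $\lambda'/(m\lambda)=\sum p_is_i'$. The last assertion now follows from $0=\sum p_i'=\sum p_i(s_i+ks_i')$. □

Given $u_1,\dots,u_h\in\mathcal O$ and $\kappa\in\mathbb Q\cup\{k\}$, define
$$\Xi_\kappa:\mathcal M^h\to V,\qquad\Xi_\kappa(a):=\sum_{i=1}^h\big(\kappa a_i\otimes u_i-a_i\otimes ku_i\big).$$

**Lemma 3.2.** *The following assertions hold.*

(a) *$\ker(\eta\,\Xi_\kappa)=\ker\Xi_\kappa$ for $\kappa=k$, and for all but finitely many $\kappa\in\mathbb Q$.*

(b) *If $u_1,\dots,u_h$ are linearly independent over $\mathbb Q$ in $\mathcal O$, then $\eta\,\Xi_k$ is injective.*

**Proof.** (a): One has $\delta\,\Xi_k(a)=-\big(\sum a_iu_i\big)dk$, so Lemma 2.5 settles the case $\kappa=k$.

Choose a $\mathbb Q$-basis of the span of the $u_i$ and $ku_i$ in $\mathcal O/\mathbb R$. In this basis $\Xi_\kappa$ has the matrix $\kappa R_1-R_0$, where $R_0,R_1$ are rational. Let $\rho$ be the common rank of $\Xi_k$ and $\eta\,\Xi_k$. As $k$ is transcendental over $\mathbb Q$, we have $\operatorname{rank}\Xi_\kappa\le\rho$ for every $\kappa\in\mathbb Q$.

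On the other hand, the minors of order $\rho$ of $\eta\,\Xi_\kappa$ are polynomials in $\kappa$ over $\mathcal M$, and one of them is nonzero at $\kappa=k$. Thus $\operatorname{rank}(\eta\,\Xi_\kappa)\ge\rho$ with finitely many exceptions. For the remaining $\kappa$ the two ranks coincide, and so do the kernels.

(b): By (a), it suffices to prove that $\Xi_k$ is injective. Otherwise $kR_1-R_0$ has a null vector $\sum_{j=0}^ta^{(j)}k^j$, with $a^{(j)}\in\mathbb Q^h$ and $a^{(0)}\ne0$. Put $v_j:=\langle a^{(j)},u\rangle$. Comparing powers of $k$ gives
$$v_t\in\mathbb R,\qquad v_{j-1}-kv_j\in\mathbb R\quad(1\le j\le t),\qquad kv_0\in\mathbb R.$$
So $v_0$ is a polynomial in $k$ whose product with $k$ is constant. Hence $v_0=0$, contrary to the independence of the $u_i$. □

The next theorem needs no genericity or second-order hypothesis.

**Theorem 3.3.** *Matching branches satisfy $H(p)=H(q)$ and*
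$$\sum_{i\in I}p_i\otimes\log p_i=\sum_{j\in I'}q_j\otimes\log q_j\quad\text{in }V.\tag{4}$$

**Proof.** The entropies agree by Lemma 3.1. Let $u$ be the list of all the functions $\log|x_i|$, $i\in I$, and $\log|y_j|$, $j\in I'$, and take $a=(p,-q)$. By (3), for every $\kappa$,
$$\eta\,\Xi_\kappa(a)=\kappa\Big(\frac{d\lambda}{m\lambda}-\frac{d\nu}{m'\nu}\Big)-\sum_idp_i+\sum_jdq_j=0.$$
Lemma 3.2(a) gives $\Xi_\kappa(a)=0$ for two different rational values of $\kappa$. It follows that $\sum a_i\otimes ku_i=0$, which is (4). □

**Remark 3.4.** The sums in (4) are analogous to the Dehn invariant $\sum(\text{length})\otimes(\text{angle})$ of a polyhedron. Identity (3) plays the part that Schläfli's formula plays in [9].

## 4. Recovering L-eigenvectors and constraints

We record the multiplicative relations along a branch by setting
$$\Gamma:=\Big\{a\in\mathbb Z^I:\ \sum a_i=0,\ \ \prod|x_i|^{a_i}\equiv1\Big\},\qquad E:=\Gamma^\perp\subseteq\mathbb R^I,\qquad r:=\dim E-1.$$
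The space $E$ contains $(1,\dots,1)$, $s(k)$ and $\log p(k)$. Fix $i_0\in I$ and put $z:=x/|x_{i_0}|$.

**Lemma 4.1.** *Every branch satisfies $\operatorname{trdeg}\mathbb R(z,p)\ge r$. If its weights are linearly independent over $\mathbb Q$, then $\operatorname{trdeg}\mathbb R(p)\ge r$.*

**Proof.** The functions $s_i-s_{i_0}$ span a $\mathbb Q$-space of dimension $r$. Choose a basis among them and apply Lemma 3.2(b). It shows that $r$ of the forms
$$k\,\frac{dz_i}{z_i}-\frac{d(p_i/p_{i_0})}{p_i/p_{i_0}}$$
are linearly independent over $\mathcal M$. This proves the first assertion.

For $w_i:=x_i^m/\lambda$, identity (3) reads $\sum p_i\,dw_i/w_i=0$. It remains true in $\Omega_{\mathcal M/\mathbb R(p)}$. If the $p_i$ are linearly independent over $\mathbb Q$, Lemma 2.4 shows that every $w_i$ is algebraic over $\mathbb R(p)$. So is every $z_i$, since $z_i^m=\pm w_i/w_{i_0}$. □

We can now prove the central result.

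**Theorem 4.2.** *Let $(\lambda,x)$ and $(\nu,y)$ be matching branches. Assume that the weights $p_i$, $i\in I$, are linearly independent over $\mathbb Q$ as functions on $J$. Then $|I|=|I'|$, and there is a signed permutation $P:\mathbb R^I\to\mathbb R^{I'}$ such that $y(k)=Px(k)$ for all $k\in J$.*

**Proof.** Consider
$$\Theta:=\Big\{\pi\in\mathbb R^I_{++}:\ \sum\pi_i=1,\ \log\pi\in E\Big\}.$$
This is a connected Nash manifold of dimension $r$, because $\log\pi\in E$ amounts to finitely many monomial equations. By Lemmas 4.1 and 2.3, a Nash identity that holds along $p(k)$ holds on all of $\Theta$. We shall extend the correspondence $p(k)\mapsto q(k)$ to $\Theta$ and examine it near the boundary.

*Step 1: the extension.* Choose $I_0\subseteq I$ so that the $\log p_i$, $i\in I_0$, form a $\mathbb Q$-basis of the span of all the $\log p_i$ in $\mathcal O/\mathbb R$. Complete it by functions $\log q_j$, $j\in I_0'$, to a basis of the span of all the $\log p_i$ and $\log q_j$. Then
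$$\log p=M\log p_{I_0}+c,\qquad\log q=M'\log p_{I_0}+N\log q_{I_0'}+c'.$$
Here $M,M',N$ are rational matrices, $N$ is injective, and $c,c'$ are constant real vectors. Comparing coefficients in (4), and then using $H(p)=H(q)$, we obtain
$$M'^\top q=M^\top p,\qquad N^\top q=0,\qquad\langle c',q\rangle=\langle c,p\rangle.\tag{5}$$

For $\pi\in\Theta$, consider the convex problem
$$\min_{\theta\in\mathbb R^{I_0'}}\ \sum_{j\in I'}\exp\big(M'\log\pi_{I_0}+N\theta+c'\big)_j.$$
Its Hessian is positive definite. If $\theta\ne0$, the vector $N\theta$ is nonzero and orthogonal to the positive vector $q(k)$, so it has a positive entry. The objective is therefore coercive, and it has a unique critical point $\theta(\pi)$. Put
$$Q(\pi):=\exp\big(M'\log\pi_{I_0}+N\theta(\pi)+c'\big),$$
omitting the term in $N$ when $I_0'=\emptyset$.

The critical point is characterized by $N^\top Q(\pi)=0$. Thus $Q(p(k))=q(k)$ by (5). The map $Q$ is analytic by the implicit function theorem. It is semialgebraic because its defining equations involve only rational powers of $\pi$ and $e^\theta$. Consequently, the identities
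$$\pi=\exp(M\log\pi_{I_0}+c),\quad\sum_jQ_j(\pi)=1,\quad M'^\top Q(\pi)=M^\top\pi,\quad\langle c',Q(\pi)\rangle=\langle c,\pi\rangle$$
extend from the curve to $\Theta$. Together with $N^\top Q=0$, they give
$$\langle Q(\pi'),\log Q(\pi)\rangle=\langle\pi',\log\pi\rangle\qquad\forall\ \pi,\pi'\in\Theta.\tag{6}$$

*Step 2: $Q$ is a permutation.* The functions $p_i$ are pairwise distinct, so $E$ lies in none of the hyperplanes $\{v_i=v_j\}$. Choose $v\in E$ with distinct entries, and label $I=\{1,\dots,d\}$ so that $v_1>\dots>v_d$. Let $\pi^t\in\Theta$ be the multiple of $e^{tv}$ whose entries add up to $1$.

Let $1\le i\le d$. Suppose that distinct indices $j_1,\dots,j_{i-1}\in I'$ have been found with $Q_{j_l}(\pi)=\pi_l$ on $\Theta$. Let $R$ be the set of remaining indices of $I'$. Then
$$w(\pi):=\pi_i+\dots+\pi_d=\sum_{j\in R}Q_j(\pi)>0.$$
Define the probability vectors $\hat\pi:=(\pi_i,\dots,\pi_d)/w(\pi)$ and $\hat Q(\pi):=Q_R(\pi)/w(\pi)$. In (6), cancel the matched terms, subtract $w(\pi')\log w(\pi)$, and divide by $w(\pi')$. The result is
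$$\langle\hat Q(\pi'),\log\hat Q(\pi)\rangle=\langle\hat\pi',\log\hat\pi\rangle.\tag{7}$$

As $t\to+\infty$, the vector $\hat\pi^t$ tends to the unit vector $e_i$. Taking $\pi=\pi'=\pi^t$ in (7) shows that $H(\hat Q(\pi^t))\to0$. Hence, along some sequence, $\hat Q(\pi^t)$ tends to a unit vector $e_j$ with $j\in R$.

Now keep $\pi$ fixed and let $\pi'=\pi^t$ run through this sequence. Identity (7) yields $\log\hat Q_j(\pi)=\log\hat\pi_i$. Thus $Q_j(\pi)=\pi_i$ on $\Theta$, and we set $j_i:=j$.

After $d$ steps the matched coordinates of $Q$ add up to $1$. Since $Q$ is positive, no index is left. Hence $|y_{j_i}|=|x_i|$ for all $i$, and the signs are constant on $J$. □

The next result recovers the objective function and the constraints that are active along the branch.

**Corollary 4.3.** *In Theorem 4.2, assume also that $m=m'$, $\lambda=\nu$ and $\Gamma=\{0\}$. Let $Z\subseteq\mathbb R^I$ be an irreducible algebraic cone such that each $x(k)$ is a nonsingular point of $Z$ and has a neighborhood in $Z$ contained in $C$. Then $\mathcal B(P\xi)^m=\mathcal A\xi^m$ for all $\xi\in Z$, and $C'$ contains a nonempty open subset of $PZ$.*

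**Proof.** Put $h:=\dim Z$. The tangent space of $Z$ at $z$ is the kernel of a Jacobian matrix with entries in $\mathbb R(z)$. It thus has a basis $t_1,\dots,t_h\in\mathbb R(z)^I$. Tangent vectors and their opposites belong to $T(C;x)$, so (2) gives
$$\sum_{i\in I}p_i\frac{t_{li}}{z_i}=\frac{\langle\nabla f(z),t_l\rangle}{mf(z)},\qquad l=1,\dots,h.$$
These are $h$ independent linear equations for $p$ over $\mathbb R(z)$. By Lemma 4.1,
$$|I|-1\le\operatorname{trdeg}\mathbb R(z,p)\le\operatorname{trdeg}\mathbb R(z)+|I|-h.$$
Hence $\operatorname{trdeg}\mathbb R(z)\ge h-1$, and the set $\{tx(k):t>0,\ k\in J\}$ is Zariski dense in $Z$. The two forms agree on this set. It is also contained in the semialgebraic set $Z\cap P^{-1}(C')$, which therefore has dimension $h$. □

The two independence hypotheses can be certified at a single exponent $k_0$. It suffices that the numbers $p_i(k_0)$ be linearly independent over $\mathbb Q$ and that the ratios $p_i(k_0)/p_{i_0}(k_0)$, $i\ne i_0$, be multiplicatively independent.

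**Example 4.4.** (Pairwise distinct weights are not enough in Theorem 4.2) Let $C=\mathbb R^4\times\mathbb R^2$ and $f(x',x'')=-(u^\top x')(v^\top x'')$, with positive vectors $u,v$. Put $k^*:=k/(k-1)$. Hölder's inequality gives
$$\mu_k=-2^{-2/k}\|u\|_{k^*}\|v\|_{k^*}.$$
The solution is unique up to sign, with weights $\frac12(u_i/\|u\|_{k^*})^{k^*}$ and $\frac12(v_j/\|v\|_{k^*})^{k^*}$. Consider the two choices
$$u=(1,2,3,6),\ \ v=(1,5)\qquad\text{and}\qquad u=(1,3,5,15),\ \ v=(1,2).$$
In both cases $(\|u\|_{k^*}\|v\|_{k^*})^{k^*}=(1+2^{k^*})(1+3^{k^*})(1+5^{k^*})$, so the optimal values agree for all $k>1$. At $k=2$ the weights are
$$\Big(\tfrac1{100},\tfrac4{100},\tfrac9{100},\tfrac{36}{100},\tfrac1{52},\tfrac{25}{52}\Big)\qquad\text{and}\qquad\Big(\tfrac1{520},\tfrac9{520},\tfrac{25}{520},\tfrac{225}{520},\tfrac1{10},\tfrac4{10}\Big).$$
Each list has distinct entries, but neither is a permutation of the other. In particular, the two matrices are inequivalent. Here $p_1+\dots+p_4=p_5+p_6$, and the diagonal entries vanish.

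## 5. Recovering real symmetric tensors

In this section $C=C'=\mathbb R^n$ unless stated otherwise. Given a branch with full support, put $\varepsilon_i:=\operatorname{sgn}x_i$ and
$$Y:=\big\{(\varepsilon_1e^{\theta_1},\dots,\varepsilon_ne^{\theta_n}):\ \theta\in E\big\}.$$
This cone contains the branch. We first show that nonzero diagonal entries exclude the behavior seen in Example 4.4.

**Proposition 5.1.** *Let $(\lambda,x)$ be a branch of $\mathcal A$ with full support.*

(a) *Every form that vanishes along $x(k)$ vanishes on $Y$.*

(b) *If all the diagonal entries $\mathcal A_{i\dots i}$ are nonzero and the functions $|x_i|$ are pairwise distinct, then the weights are linearly independent over $\mathbb R$.*

**Proof.** Put $\Pi_i(\xi):=\xi_i\,\partial_if(\xi)$. By (2), $\Pi(x)=mf(x)\,p$.

(a): The last identity gives $\mathbb R(p)\subseteq\mathbb R(z)$, so $\operatorname{trdeg}\mathbb R(z)\ge r$ by Lemma 4.1. Apply Lemma 2.3 to the $r$-dimensional manifold $Y\cap\{|\xi_{i_0}|=1\}$, and use homogeneity.

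(b): For $\theta\in E$ write
$$F(\theta):=f(\varepsilon_1e^{\theta_1},\dots,\varepsilon_ne^{\theta_n})=\sum_{\chi\in\mathcal X}c_\chi e^{\chi(\theta)},$$
where $\mathcal X$ is a finite subset of the dual space $E^\vee$ and all $c_\chi\ne0$. The functionals $\chi_i(\theta):=\theta_i$ are pairwise distinct, because $s(k)\in E$. If $\chi_i$ is a vertex of their convex hull, then $\xi_i^m$ is the only monomial contributing to $e^{m\chi_i}$, so $m\chi_i\in\mathcal X$. The vertices span $E^\vee$, and hence so does $\mathcal X$.

The Cauchy–Binet formula gives, in a fixed basis of $E$,
$$\det\nabla^2F(\theta)=\sum_S(\det S)^2\prod_{\chi\in S}c_\chi e^{\chi(\theta)},$$
where $S$ runs over the bases of $E^\vee$ contained in $\mathcal X$. Choose $v\in E$ such that the numbers $\chi(v)$, $\chi\in\mathcal X$, are distinct. Exactly one basis maximizes $\sum_{\chi\in S}\chi(v)$, namely the one chosen greedily. Its term dominates along $\theta=tv$ as $t\to+\infty$, so the determinant is not identically zero. Since $\nabla F$ is the orthogonal projection of $\Pi$ onto $E$, the map $\Pi|_Y$ is an immersion on a dense subset of $Y$.

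For $a\in\Gamma$, with positive and negative parts $a^+$ and $a^-$, the form $\Pi^{a^+}-\Pi^{a^-}$ vanishes along the branch. By (a), it vanishes on $Y$. Thus $\operatorname{sgn}(\lambda)\Pi$ maps a neighborhood of $x(k)$ in $Y$ into $\exp E$. These manifolds have the same dimension, so the image has interior points.

Suppose that $\sum b_ip_i\equiv0$. By (a), $\sum b_i\Pi_i=0$ on $Y$. Therefore $\sum b_ie^{\chi_i}=0$ on an open subset of $E$. As the $\chi_i$ are distinct, $b=0$. □

We can now describe all the tensors that share the eigenvalue of such a branch. Call $\xi\in\mathbb R^n$ *separated* if the numbers $|\xi^\alpha|$, $|\alpha|=m-1$, are nonzero and pairwise distinct. This is a finite set of conditions. For $m=2$ it says that the coordinates have distinct nonzero moduli.

**Theorem 5.2.** *Let $\mathcal A\in\mathbb S^{m,n}$ have nonzero diagonal entries. Let $(\lambda,x)$ be a branch on $J$ with full support and pairwise distinct functions $|x_i|$. For $\mathcal B\in\mathbb S^{m,n}$, the following are equivalent:*

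(a) *$\mathcal B$ has a branch with eigenvalue $\lambda$ on some open subinterval of $J$;*

(b) *there is a signed permutation $P$ such that $(\mathcal B\circ P-\mathcal A)\xi^{m-1}=0$ for all $\xi\in Y$.*

*If $x(k)$ is separated for some $k\in J$, both are equivalent to $\mathcal B\sim\mathcal A$.*

**Proof.** (a)⇒(b): By Proposition 5.1(b) and analyticity, the weights are linearly independent on the subinterval. Theorem 4.2 shows that the branch of $\mathcal B$ is $(\lambda,Px)$. Hence
$$(\mathcal B\circ P)x^{m-1}=\lambda\varphi_k(x)=\mathcal Ax^{m-1}$$
on the subinterval, and so on $J$. Now apply Proposition 5.1(a).

(b)⇒(a): Since $x(k)\in Y$, the pair $(\lambda,Px)$ is a branch of $\mathcal B$.

If $x(k)$ is separated, the functionals $\theta\mapsto\langle\alpha,\theta\rangle$, $|\alpha|=m-1$, take distinct values at $s(k)\in E$. The monomials of degree $m-1$ are then linearly independent on $Y$, so (b) means that $\mathcal B\circ P=\mathcal A$. □

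**Corollary 5.3.** *Let $\mathcal A\in\mathbb S^{m,n}$ have nonzero diagonal entries. Suppose that, for some $k_0>1$, we have $\mu_{k_0}(\mathcal A)\ne0$ and every solution of (1) at $k_0$ is separated. Then there is an open interval $J_0\ni k_0$ such that every $\mathcal B\in\mathbb S^{m,n}$ with $\mu_k(\mathcal B)=\mu_k(\mathcal A)$ for infinitely many $k\in J_0$ is equivalent to $\mathcal A$.*

**Proof.** By compactness and continuity, both conditions at $k_0$ persist on an open interval $J_0$. Lemma 2.2 provides branches of solutions on a subinterval, and Theorem 5.2 applies to them. □

For matrices, the condition on the branch is also necessary.

**Corollary 5.4.** *Let $A$ be a symmetric $n\times n$ matrix with nonzero diagonal entries, and let $(\mu_k(A),x(k))$ be a branch on $J$. The following are equivalent:*

(a) *every symmetric $n\times n$ matrix $B$ with $\mu_k(B)=\mu_k(A)$ on $J$ is equivalent to $A$;*

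(b) *the functions $|x_1|,\dots,|x_n|$ are nonzero and pairwise distinct.*

**Proof.** (b)⇒(a): By analyticity, $x(k)$ is separated for some $k$. Apply Lemma 2.2 and Theorem 5.2.

(a)⇒(b): If (b) fails, then $b^\top x(k)\equiv0$ for a nonzero vector of the form $b=e_i$ or $b=e_i\pm e_j$. All the matrices $A+tbb^\top$, $t\ge0$, then have the same optimal values on $J$. Since equivalence classes are finite, (a) fails. □

Example 4.4 shows that the hypothesis on the diagonal cannot be omitted from Theorem 5.2 or its corollaries.

**Remark 5.5.** (Smaller supports, and $C=\mathbb R^n_+$) A branch on $\mathbb R^n$ or $\mathbb R^n_+$ with support $I$ is a branch with full support of the principal subtensor $\mathcal A_I$ on $\mathbb R^I$. Suppose that $\mathcal A_I$ has nonzero diagonal entries and that $x_I(k)$ is separated for some $k$. Let $\mathcal B$ have order $m$ and any dimension, and suppose that it has a branch with the same eigenvalue, on the whole space or on the orthant. By Proposition 5.1 and Theorem 4.2, the two supports have the same size. Theorem 5.2 then shows that $\mathcal B$ has a principal subtensor equivalent to $\mathcal A_I$.

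We finish by reducing the data to finitely many numbers.

**Theorem 5.6.** *Let $m,n\ge2$. There are an open dense set $\mathcal G\subseteq\mathbb S^{m,n}$ with null complement and an integer $N_0=N_0(m,n)$ such that the following assertions hold.*

(a) *If $\mathcal A\in\mathcal G$, $\mathcal B\in\mathbb S^{m,n}$ and $\mathcal B\not\sim\mathcal A$, then $\mathcal A$ and $\mathcal B$ have a common L-eigenvalue for at most $N_0$ exponents $k>1$. In particular, $\mu_2,\mu_3,\dots,\mu_{N_0+2}$ determine $\mathcal A$ in $\mathbb S^{m,n}$ up to equivalence.*

(b) *For each $\mathcal A\in\mathcal G$ and almost every $(k_1,\dots,k_{D+1})\in\,]1,+\infty[^{D+1}$, the values $\mu_{k_1},\dots,\mu_{k_{D+1}}$ determine $\mathcal A$ in $\mathbb S^{m,n}$ up to equivalence.*

(c) *For any $D-1$ fixed exponents, almost every $\mathcal A$ shares the corresponding optimal values with infinitely many inequivalent tensors.*

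**Proof.** (a): Fix a rational $k>1$. For $x\ne0$, the linear map $\mathcal A\mapsto\mathcal Ax^{m-1}$ is onto $\mathbb R^n$. The tensors having a given unit vector $x$ as an L-eigenvector therefore form a subspace of dimension $D-n+1$. Those for which the eigenvalue is zero form a subspace of dimension $D-n$. The unit sphere has dimension $n-1$, and its non-separated points form a definable set of dimension at most $n-2$. Hence the tensors with a non-separated L-eigenvector or a zero L-eigenvalue at $k$ form a null set.

It follows that almost every $\mathcal A$ has nonzero diagonal entries and, at every rational $k>1$, only separated L-eigenvectors and nonzero L-eigenvalues. Fix such an $\mathcal A$, and let $K(\mathcal A,\mathcal B)$ be the definable set of exponents at which $\mathcal A$ and $\mathcal B$ share an L-eigenvalue. If this set is infinite, it contains an interval, and thus infinitely many rationals. Lemma 2.2 gives branches with a common eigenvalue. The branch of $\mathcal A$ is separated at rational exponents, so $\mathcal B\sim\mathcal A$ by Theorem 5.2.

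Let $\mathcal G_0$ be the set of those $\mathcal A$ for which $K(\mathcal A,\mathcal B)$ is finite whenever $\mathcal B\not\sim\mathcal A$. It is definable and its complement is null. The closure of the complement thus has dimension less than $D$, and we take $\mathcal G:=\operatorname{int}\mathcal G_0$. The finite members of the definable family $K(\mathcal A,\mathcal B)$ have bounded cardinality, which gives $N_0$.

(b): Consider the set of $(\mathcal B,k_1,\dots,k_{D+1})$ with $\mathcal B\not\sim\mathcal A$ and $\mu_{k_i}(\mathcal B)=\mu_{k_i}(\mathcal A)$ for all $i$. It is definable and, by (a), has finite fibres over $\mathcal B$. Its dimension is therefore at most $D$, so its projection to $\mathbb R^{D+1}$ is null.

(c): The union of the finite fibres of a definable map $\mathbb R^D\to\mathbb R^{D-1}$ has dimension at most $D-1$. Every infinite fibre meets infinitely many equivalence classes. □

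## 6. Conclusions

Varying the exponent in (1) turns one optimal value into a complete invariant, up to signed permutations, of a generic symmetric tensor on $\mathbb R^n$. When the diagonal entries and the optimal value are nonzero, finitely many inequalities on the solutions at one exponent guarantee recovery. On an arbitrary closed semialgebraic cone, the eigenvalue of a branch determines its eigenvector, up to a signed permutation, as soon as the weights are linearly independent over $\mathbb Q$.

These are uniqueness results, and we have not given a stable reconstruction method or an explicit value of $N_0$. It also remains to decide whether $D$ exponents can suffice, and to classify the coincidences of the kind shown in Example 4.4.
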